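# A short convergence proof for Benson's algorithm for convexlike multiobjective problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Shafiei's convergence theorem for Benson's algorithm. The objective is convexlike, the upper image is closed, the ideal point exists, and only vertices below a fixed upper bound are examined. The proof consists of one separation argument and the pigeonhole principle. It covers every choice of supporting cuts, needs no constraint qualification, and bounds the number of cuts. Under Shafiei's minimality condition on the Lagrangian, the cuts given by Wolfe multipliers are a special case whenever these multipliers exist. An example shows that the constraint qualification printed with the original theorem does not ensure their existence. We prove existence for locally Lipschitz data under a corrected qualification.

**Keywords:** Multiobjective optimization, outer approximation, convexlike function, finite termination.

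**MSC(2010):** Primary: 90C29; Secondary: 90C30, 49J52.

## 1. Introduction

The objectives of a multiobjective problem usually conflict, so one looks for the outcomes that no other outcome dominates. As a rule there are infinitely many of them, and an algorithm can only approximate them. One then needs to know that the algorithm stops and that its output is correct.

Benson [4] treated linear problems by cutting vertices off a polyhedron in the objective space. Ehrgott et al. [7] and Löhne et al. [11] extended the method to convex problems. Shafiei [14] allowed convexlike nonsmooth objectives, examined only vertices below an upper bound, and took the cuts from a Wolfe dual. The main result, [14, Theorem 5.6], says that this algorithm terminates and returns weakly efficient solutions, inner and outer approximations, and the approximation error.

The proof in [14] uses two propositions of [7] on boundary points and two nonsmooth duality theorems of Mititelu [12]. Termination is then inferred from the removal of a box at each cut. For related convex algorithms, Ararat et al. [2, 3] prove termination through strong duality and the construction of non-overlapping sets of fixed volume in a compact region. Convergence rates for such algorithms are given in [1, 3].

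Our proof uses no duality theorem, subdifferential calculus or volumes. The normal of a cut is a probability vector. Hence every later vertex exceeds the removed vertex by a fixed amount in some coordinate, and each cell of a finite grid is used at most once. The complete proof is Propositions 4.1 and 4.2 and Theorem 4.3. When the set of outcomes is bounded, the same count works without the upper bound.

The ingredients are classical, and our contribution is to show that they suffice. The observation that later iterates satisfy earlier cuts, and so stay apart, goes back to Kelley [9] and Cheney and Goldstein [5]. The separation argument is the usual one for weighted sums [8, Chapter 5]. For convex problems, the weak efficiency argument appears in [11, Proposition 4.5], and cuts that involve no multipliers for the original constraints appear in [10].

One auxiliary assertion of [14] cannot be retained: Wolfe multipliers need not exist under the hypotheses printed there. Our theorem covers every run of the original algorithm in which the requested multipliers exist, and it supplies a valid cut when they do not.

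Section 2 fixes the notation and Section 3 describes the Wolfe dual. Section 4 contains the algorithm and the proof. Sections 5 and 6, on which that proof does not depend, give a corrected existence statement for the multipliers and the counterexamples.

## 2. Preliminaries

For vectors, $u\leqq y$ and $u<y$ mean that $u_i\leqslant y_i$ and $u_i<y_i$, respectively, for all $i$. We write $e=(1,\dots,1)^T$ and $\mathbb R^p_{\geqq}=\{y:y\geqq0\}$. The vertex set of a polyhedron $S$ is $\operatorname{vert}S$. Distances in $\mathbb R^p$ are measured in an arbitrary norm $\|\cdot\|$.

Let $A\subseteq\mathbb R^n$ be open, let $C\subseteq A$, and let $f,g,h$ map $A$ into $\mathbb R^p,\mathbb R^m,\mathbb R^q$. We study the problem

$$
\min f(x)\quad\text{s.t.}\quad x\in\mathcal X=\{x\in C:g(x)\leqq0,\ h(x)=0\}.\tag{P}
$$

Its upper image is $\mathcal P=f(\mathcal X)+\mathbb R^p_{\geqq}$. A point $y$ of a set is *weakly nondominated* if no point $u$ of that set satisfies $u<y$. A point $x\in\mathcal X$ is *weakly efficient* if $f(x)$ is weakly nondominated in $f(\mathcal X)$.

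Throughout, we make the following assumptions of [14].

- **(A1)** The ideal point exists: $z_i^{ideal}=\min_{x\in\mathcal X}f_i(x)$ for each $i$. In particular, $\mathcal X\neq\emptyset$.
- **(A2)** The set $\mathcal P$ is closed.
- **(A3)** The map $f$ is convexlike on $\mathcal X$: for $x^1,x^2\in\mathcal X$ and $t\in(0,1)$, some $x\in\mathcal X$ satisfies $f(x)\leqq tf(x^1)+(1-t)f(x^2)$.

In (A3) one $x$ serves all components, as in the proof of [14, Proposition 5.1]; otherwise the condition would hold for every $f$. It makes $\mathcal P$ convex, because $y^1\geqq f(x^1)$ and $y^2\geqq f(x^2)$ give $ty^1+(1-t)y^2\geqq f(x)$.

The remaining notation concerns only the Wolfe dual. For a real function $\varphi$, put

$$
\varphi^\circ(x;v)=\limsup_{x'\to x,\ t\downarrow0}\frac{\varphi(x'+tv)-\varphi(x')}{t},\qquad
\partial\varphi(x)=\{\xi:\xi^Tv\leqslant\varphi^\circ(x;v)\ \text{for all }v\}.
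$$

Clarke's tangent cone $T_C(x)$ consists of the $v$ such that, whenever $t_r\downarrow0$ and $x_r\to x$ in $C$, there are $v_r\to v$ with $x_r+t_rv_r\in C$. The normal cone $N_C(x)$ is its polar.

## 3. Nonsmooth Wolfe duality

At a point $s\in\mathbb R^p$ the algorithm solves the Pascoletti–Serafini problem [13]

$$
\min\{z:\ x\in\mathcal X,\ f(x)\leqq s+ze\}.\tag{P(s)}
$$

Whenever we speak of its Wolfe dual we assume, as in [14], that the components of $f,g,h$ have nonempty subdifferentials. The dual (DW($s$)) maximizes

$$
L(x,z,\lambda,\mu)=z+\lambda_1^Tg(x)+\lambda_2^T(f(x)-ze-s)+\mu^Th(x)
$$

subject to $x\in C$, $\lambda=(\lambda_1,\lambda_2)\geqq0$, $e^T\lambda_2=1$ and

$$
0\in\sum_j\lambda_1^j\partial g_j(x)+\sum_i\lambda_2^i\partial f_i(x)+\sum_l\mu_l\partial h_l(x)+N_C(x).\tag{3.1}
$$

Let $(x^*,z^*)$ solve (P($s$)). We call $(\lambda,\mu)$ *Wolfe multipliers* if $(x^*,z^*,\lambda,\mu)$ is feasible for (DW($s$)) and has value $z^*$. These are the optimal Lagrange multipliers of [14].

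Besides (A1)–(A3) and finiteness of $h^\circ(x^*;\cdot)$, two conditions are imposed in [14].

- **(w1)** At $(x^*,z^*)$ there is a direction $\bar v\in\mathbb R^{n+1}$ in which the Clarke derivatives of the active inequality constraints are nonpositive and not all zero, and those of $h$ vanish. Moreover, for some neighborhood $U$ of $(x^*,z^*)$ and all small $t>0$, the inactive inequalities and $h=0$ hold on $U+t\bar v$.
- **(w2)** If $(x,z,\lambda,\mu)$ is feasible for (DW($s$)), then $(x,z)$ minimizes $L(\cdot,\cdot,\lambda,\mu)$ on $C\times\mathbb R$.

Section 4 does not use (w1). It uses (w2) only to identify the cuts of [14] as a special case of ours.

## 4. The approximation algorithm

### 4.1. Finding a boundary point

The following proposition gives all that we need about the scalar problem.

**Proposition 4.1.** *For every $s\in\mathbb R^p$, problem (P($s$)) has an optimal solution. For any optimal solution $(x^*,z^*)$, the point $y^*=s+z^*e$ is weakly nondominated in $\mathcal P$, and $x^*$ is weakly efficient.*

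*Proof.* The feasible values of $z$ form the set $Z=\{z:s+ze\in\mathcal P\}$. It is nonempty and bounded below by (A1), and closed by (A2). So it has a least element $z^*$.

If some $u\in\mathcal P$ satisfied $u<y^*$, then $u\leqq y^*-te$ for some $t>0$. This would give $z^*-t\in Z$, which is impossible. Since $f(x^*)\leqq y^*$, no $u\in\mathcal P$ satisfies $u<f(x^*)$ either. □

### 4.2. Finding a separating hyperplane

With $y^*$ as above, call $w$ a *cut vector at $y^*$* if

$$
w\geqq0,\qquad e^Tw=1,\qquad w^Ty\geqslant w^Ty^*\quad\text{for all }y\in\mathcal P.\tag{4.1}
$$

Equivalently, $w$ is a Lagrange multiplier for the constraint $f(x)\leqq s+ze$ of (P($s$)), with the Lagrangian minimized over $\mathcal X\times\mathbb R$. Since $w^Ty^*=w^Ts+z^*$, the hyperplane $w^Ty=w^Ty^*$ separates $s$ from $\mathcal P$ when $z^*>0$.

**Proposition 4.2.** *Let $(x^*,z^*)$ solve (P($s$)) and let $y^*=s+z^*e$.*

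(i) *A cut vector at $y^*$ exists.*

(ii) *If (w2) holds and $(\lambda,\mu)$ are Wolfe multipliers, then $\lambda_2$ is a cut vector at $y^*$, and $\lambda_2^Ty^*=\lambda_1^Tg(x^*)+\lambda_2^Tf(x^*)$.*

*Proof.* (i) The convex sets $\mathcal P$ and $\{u:u<y^*\}$ are disjoint by Proposition 4.1. By the separation theorem, some $w\neq0$ satisfies $w^Tu\leqslant w^Ty$ for all $u<y^*$ and $y\in\mathcal P$. Letting $u_i\to-\infty$ gives $w_i\geqslant0$. Letting $u\to y^*$ and rescaling $w$ gives (4.1).

(ii) For $x\in\mathcal X$, condition (w2) and $e^T\lambda_2=1$ give

$$
z^*=L(x^*,z^*,\lambda,\mu)\leqslant L(x,z^*,\lambda,\mu)\leqslant\lambda_2^T(f(x)-s).
$$

Add $\lambda_2^Ts$ throughout. The equality becomes the stated identity. The inequality becomes $\lambda_2^Ty^*\leqslant\lambda_2^Tf(x)$, which implies (4.1) because $\lambda_2\geqq0$. □

### 4.3. Convergence of the algorithm for the problem (P)

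We now state the algorithm of [14], allowing any cut vector in step (k5).

---

**Algorithm 1**

**Initialization.** Fix $\epsilon>0$ and an upper bound $\hat p\in\mathbb R^p$. Put $S^0=z^{ideal}+\mathbb R^p_{\geqq}$, $\mathcal O=\mathcal I=\mathcal X_{WE}=\emptyset$, $\epsilon_0=0$ and $k=0$.

**Iteration steps.**

- **(k1)** Pick any $s^k\in\operatorname{vert}S^k\setminus\mathcal O$. If there is none, stop.
- **(k2)** Unless $s^k\leqq\hat p$, put $s^k$ into $\mathcal O$ and return to (k1).
- **(k3)** Find a solution $(x^k,z^k)$ of (P($s^k$)). Put $x^k$ into $\mathcal X_{WE}$ and $y^k=s^k+z^ke$ into $\mathcal I$.
- **(k4)** If $\|y^k-s^k\|\leqslant\epsilon$, accept $s^k$: put it into $\mathcal O$, replace $\epsilon_0$ by $\max\{\epsilon_0,\|y^k-s^k\|\}$, and return to (k1).
- **(k5)** Otherwise take a cut vector $w^k$ at $y^k$ and put $S^{k+1}=S^k\cap\{y:(w^k)^Ty\geqslant(w^k)^Ty^k\}$.
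- **(k6)** Increase $k$ by one and return to (k1).

---

**Theorem 4.3.** *Assume (A1)–(A3), and put $\delta=\epsilon/\|e\|$ and $R=\|\hat p-z^{ideal}\|_\infty$. Every step of Algorithm 1 can be carried out. Whatever choices are made, the algorithm terminates after at most $(1+R/\delta)^p$ cuts, with the following results.*

- **(r1)** *The points of $\mathcal X_{WE}$ are weakly efficient, and their images are weakly nondominated in $f(\mathcal X)$.*
- **(r2)** *$\mathcal I$ is a finite set of weakly nondominated points of $\mathcal P$.*
- **(r3)** *$\mathcal P^i=\operatorname{conv}\mathcal I+\mathbb R^p_{\geqq}$ is contained in $\mathcal P$.*
- **(r4)** *The final polyhedron $\mathcal P^o=S^k$ contains $\mathcal P$.*
- **(r5)** *The maximum accepted error $\epsilon_0$ is at most $\epsilon$, and every vertex $s\leqq\hat p$ of $\mathcal P^o$ lies within $\epsilon_0$ of its boundary point in $\mathcal I$.*

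*Under (w2), these conclusions hold in particular for every run of [14, Algorithm 2] in which the requested Wolfe multipliers exist.*

*Proof.* Propositions 4.1 and 4.2(i) show that (k3) and (k5) can be carried out. By (A1) and (4.1), we have $\mathcal P\subseteq S^k\subseteq S^0$ throughout. Also $z^k\geqslant0$, since otherwise the vertex $s^k$ would be the midpoint of the distinct points $s^k\pm z^ke\in\mathcal P\subseteq S^k$.

To count the cuts, let $s^k$ now denote the vertex at which $S^k$ is cut. It failed the test in (k4), so $z^k>\delta$. For $l>k$, the vertex $s^l$ satisfies that cut. As $w^k$ is a probability vector,

$$
\max_i\,(s_i^l-s_i^k)\ \geqslant\ (w^k)^T(s^l-s^k)\ \geqslant\ (w^k)^T(y^k-s^k)\ =\ z^k\ >\ \delta.
$$

Thus the integer vectors $\lfloor(s^k-z^{ideal})/\delta\rfloor$, rounded componentwise, are distinct. Their entries lie in $[0,R/\delta]$, because $z^{ideal}\leqq s^k\leqq\hat p$. So there are at most $(1+R/\delta)^p$ cuts. Each pass without a cut puts a new vertex of the current polyhedron into $\mathcal O$, and a polyhedron has finitely many vertices. Hence the algorithm stops.

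Proposition 4.1 gives (r1) and (r2). Result (r3) holds because $\mathcal P=\mathcal P+\mathbb R^p_{\geqq}$ is convex and contains $\mathcal I$, and (r4) was shown above. At termination every vertex is in $\mathcal O$, and a vertex $s\leqq\hat p$ can have entered $\mathcal O$ only in (k4). This gives (r5).

Finally, [14, Algorithm 2] differs from Algorithm 1 only in prescribing the cut $\lambda_2^Ty\geqslant\lambda_1^Tg(x^k)+\lambda_2^Tf(x^k)$, where $(\lambda,\mu)$ are Wolfe multipliers. By Proposition 4.2(ii), this is the choice $w^k=\lambda_2$. □

For bounded outcomes the upper bound can be dropped.

**Corollary 4.4.** *Assume (A1)–(A3), and let $M\in\mathbb R^p$ satisfy $f(x)\leqq M$ on $\mathcal X$. Then Algorithm 1 without step (k2) terminates after at most $(1+\|M-z^{ideal}\|_\infty/\delta)^p$ cuts.*

*Proof.* From $f(x^k)\leqq y^k$ and (4.1) we get $y_i^k=f_i(x^k)\leqslant M_i$ whenever $w_i^k>0$. For $l>k$, the inequality $(w^k)^T(s^l-y^k)\geqslant0$ gives such an index $i$ with $s_i^l\geqslant y_i^k$. Hence $\min\{s_i^l,M_i\}\geqslant y_i^k>s_i^k+\delta$. Repeat the count with the componentwise minimum of $s^k$ and $M$ in place of $s^k$. □

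With the maximum norm, this applies to the primal algorithm of [11] for the cone $\mathbb R^p_{\geqq}$, the direction $e$ and one cut per iteration. Termination is a hypothesis in [11, Theorem 4.9].

## 5. Existence of Wolfe multipliers

In [14], existence of the multipliers is taken from a theorem quoted from [12]. Example 6.1 refutes that statement as printed in [14]; we make no claim about its formulation in [12]. Here is a corrected version.

We use two basic facts from [6, Sections 2.1 and 2.4]. If $\varphi$ is Lipschitz near $x$, then $\partial\varphi(x)$ is nonempty, convex and compact, with support function $\varphi^\circ(x;\cdot)$. The cone $T_C(x)$ is closed and convex, so it is the polar of $N_C(x)$.

**Proposition 5.1.** *Let $(x^*,z^*)$ solve (P($s$)) and satisfy (w1), and put $J=\{j:g_j(x^*)=0\}$. Suppose that $f$ and $g$ are Lipschitz near $x^*$, and that some $v\in T_C(x^*)$ satisfies $g_j^\circ(x^*;v)<0$ for all $j\in J$. Then Wolfe multipliers exist.*

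*Proof.* For small $t$, the set $U+t\bar v$ in (w1) is a neighborhood of $(x^*,z^*)$. So $h$ vanishes near $x^*$. Let $y^*=s+z^*e$ and $I=\{i:f_i(x^*)=y_i^*\}$, which is nonempty by optimality. Let $K$ be the convex hull of the sets $\partial f_i(x^*)$, $i\in I$, and $\partial g_j(x^*)$, $j\in J$. It is compact.

Suppose that $0$ lies outside the closed convex set $K+N_C(x^*)$. Then some $d$ satisfies $(\xi+\nu)^Td<0$ for all $\xi\in K$ and $\nu\in N_C(x^*)$. It follows that $d\in T_C(x^*)$, that $f_i^\circ(x^*;d)<0$ for $i\in I$, and that $g_j^\circ(x^*;d)<0$ for $j\in J$. Choose $t_r\downarrow0$ and $d_r\to d$ with $x_r=x^*+t_rd_r\in C$. By the Lipschitz property, these active functions are smaller at $x_r$ than at $x^*$ for large $r$. The inactive inequalities stay strict by continuity. Thus $x_r\in\mathcal X$ and $f(x_r)<y^*$, contrary to Proposition 4.1.

Therefore

$$
0=\sum_{i\in I}\alpha_i\xi_i+\sum_{j\in J}\beta_j\eta_j+\nu,
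$$

where $\xi_i\in\partial f_i(x^*)$, $\eta_j\in\partial g_j(x^*)$, $\nu\in N_C(x^*)$, and the coefficients are nonnegative with sum one. The number $a=\sum_i\alpha_i$ is positive, since otherwise the inner product with $v$ would give $0<0$. Put $\lambda_2^i=\alpha_i/a$ and $\lambda_1^j=\beta_j/a$, and let all other multipliers be zero. Then (3.1) holds and $e^T\lambda_2=1$. Only active constraints have nonzero multipliers, so the dual value is $z^*$. □

If these hypotheses and (w2) hold at each cut, the algorithm of [14] can be run exactly as written, and Theorem 4.3 applies to it.

## 6. Examples

In the examples below, $A=\mathbb R^3$, there are no equality constraints, and

$$
f(x)=(x_1+x_3,\ x_1+1-x_3).
$$

In each case $\mathcal P=\{y\geqq0:y_1+y_2\geqslant1\}$ and (A1)–(A3) hold. The first vertex is $s^0=z^{ideal}=0$, and $x^*=(0,0,\tfrac12)$, $z^*=\tfrac12$ solve (P($0$)).

The first example satisfies all the hypotheses of [14, Theorem 5.6] and has no Wolfe multipliers.

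**Example 6.1.** Let $C=\{x:x_2\geqslant x_1^2,\ 0\leqslant x_3\leqslant1\}$ and $g(x)=x_2$. Then $\mathcal X=\{0\}\times\{0\}\times[0,1]$, and $(x^*,z^*)$ is the only solution of (P($0$)).

For every $s$, the inequality constraints are affine and have derivative $-1$ in the direction $\bar v=(0,-1,0,1)$. So (w1) holds. Condition (w2) holds because $L$ is affine in $(x,z)$ and $C$ is convex.

However, $N_C(x^*)=\{(0,-t,0):t\geqslant0\}$. The first coordinate of (3.1) therefore reads $e^T\lambda_2=0$, which contradicts $e^T\lambda_2=1$. For $\hat p\geqq0$ and $\epsilon<\|e\|/2$, the first cut of [14, Algorithm 2] is thus undefined. Algorithm 1 takes $w^0=(\tfrac12,\tfrac12)$ and obtains $S^1=\mathcal P$.

This shows that $v\in T_C(x^*)$ cannot be omitted from Proposition 5.1. The next example does the same for the other two added hypotheses.

**Example 6.2.** (a) *Strict inequality.* Let $C=\mathbb R^2\times[0,1]$ and $g(x)=x_1^2$. Then (w1) holds with $\bar v=(0,0,0,1)$, (w2) holds by convexity, and $g^\circ(x^*;\cdot)=0$. The first coordinate of (3.1) at $x^*$ again gives $e^T\lambda_2=0$.

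(b) *The Lipschitz property.* Let $C=\mathbb R\times(-\infty,1)\times[0,1]$. Put $g(x)=-x_2$ for $x_1\geqslant0$ and $g(x)=1-x_2$ for $x_1<0$. The function $g$ is subdifferentiable, and all its subgradients have second coordinate $-1$. At $(x^*,z^*)$, condition (w1) holds with $\bar v=(0,1,0,1)$, and $v=(0,1,0)\in T_C(x^*)$ satisfies $g^\circ(x^*;v)=-1$. At any $x\in C$, the second coordinate of (3.1) forces $\lambda_1=0$, and the first then gives $e^T\lambda_2=0$. So the dual is infeasible, (w2) holds vacuously, and there are no Wolfe multipliers.
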